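# Refining House Allocations: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an allocation of houses to agents, can the number of envious agents be reduced by $k$ by moving at most $q$ agents? Hosseini, Roy and Sethia showed that this question is fixed-parameter tractable in $q$ and the maximum degree $d$ of the preference graph. Their argument combines random coloring, an analysis of alternating paths, a knapsack step and a derandomization. We give a short, self-contained proof that replaces all four by one inclusion–exclusion identity. It yields a deterministic algorithm with running time $O^*((d+1)^{O(q)})$, which meets both their randomized and their deterministic bound for every $d$. We also give a short, independent proof of their theorem on complete, strict, single-peaked rankings.

## 1 Introduction

In house allocation, each of $n$ agents receives one of $m$ houses, and no house is shared. An agent is *envious* if she prefers another agent's house to her own. An allocation without envy can be found in polynomial time whenever one exists [8], but minimizing the number of envious agents is NP-hard [10].

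Hosseini, Roy and Sethia [9] therefore ask whether a given allocation can be improved by $k$ with at most $q$ reallocations. Suppose that every agent ranks at most $d$ houses and every house is ranked by at most $d$ agents. Their main theorem [9, Theorem 3.1] decides this question in time

$$
O^*\big(3^{3q(d+1)}\big)\ \text{ (randomized)}\qquad\text{or}\qquad O^*\big(8^{qd\log(3q(d+1))}\big)\ \text{ (deterministic)}. \tag{1}
$$

Here $O^*$ hides factors polynomial in the input size, and logarithms are binary.

### 1.1 Our Contributions

**Fixed-Parameter Tractability.** We prove this theorem with a single deterministic algorithm that runs in time $O^*((9d^3)^{2q})$, within both bounds in (1) (Theorem 3.1). The algorithm counts the improving allocations. Their generating function factors over sets of houses that do not interact, and inclusion–exclusion then expresses its low-order terms through small connected sets. No selection among partial solutions is needed, and the proof invokes no external result.

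As in [9, Section 3], Theorem 3.1 assumes that agents receive houses they rank. The same identity meets both bounds when agents may also receive unranked houses, tied in last place (Theorem 3.7).

**Single-Peaked Preferences.** For complete, strict rankings that are single-peaked on a given axis, [9, Theorem 4.2] minimizes the number of envious agents in time $O(m^2)$. We reprove this by a short reduction to interval scheduling (Theorem 4.1). This part is not needed for the main theorem.

### 1.2 Additional Related Work

The proof in [9] is a form of random separation [4], derandomized with lopsided universal families [7]. For graph partitioning problems of bounded degree, random separation has been replaced by greedy branching [1] and by representative families [14]. Bredereck et al. [3] study bounded reallocation for bundles of goods.

The identity we use (Lemma 3.4) is not new. It is the linked-cluster expansion of statistical mechanics, which underlies the finite lattice method [5, 6] and appears in inclusion–exclusion form in [11]. The closest algorithmic work is by Patel and Regts [12, 13]. They compute low-order coefficients of multiplicative graph polynomials from small connected subgraphs, using Newton's identities and induced subgraph counts, and we follow their strategy. The estimate in Lemma 3.5 is also standard [2]. Our contribution is the encoding of reallocations and envy that lets this method prove the theorem directly.

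## 2 Preliminaries

An instance $\mathcal I=(N,H,\succeq)$ has a set $N$ of $n$ agents and a set $H$ of $m\ge n$ houses. Agent $i$ ranks a list $L_i\subseteq H$ by an order $\succeq_i$, which may have ties. The *preference graph* $G$ joins each agent to the houses she ranks. Its maximum degree is $d\ge1$.

**Allocations.** An *allocation* is an injective map $A:N\to H$ with $A(i)\in L_i$ for all $i$. Given an initial allocation $\hat A$, let $\operatorname{dist}(A,\hat A)$ be the number of agents with $A(i)\ne\hat A(i)$. The budget is written $|A\,\Delta\,\hat A|\le q$ in [9] and is used there to count reallocated agents. To count the edges of the symmetric difference instead, replace $q$ by $\lfloor q/2\rfloor$.

**Fairness.** Agent $i$ is *envious* under $A$ if $A(j)\succ_i A(i)$ for some $j$, and *envy-free* otherwise. Houses that she does not rank cause her no envy. The number of envious agents is $\mathsf{Envy}(A)$.

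## 3 Refining Fairness: A Product Formula

**Theorem 3.1.** *Given an instance whose preference graph has maximum degree $d$, an allocation $\hat A$, and positive integers $k$ and $q$, one can decide deterministically in time $O^*((9d^3)^{2q})$ whether some allocation $A$ satisfies*

$$
\mathsf{Envy}(A)\le\mathsf{Envy}(\hat A)-k\qquad\text{and}\qquad\operatorname{dist}(A,\hat A)\le q .
$$

*This running time is within both bounds in (1).*

**Intuition and Challenges.** Moving $q$ agents affects at most $2q$ houses. If these houses lie close together, exhaustive search finds them. The difficulty is that a solution may have many scattered pieces, which must not interfere with one another. Multiplying local generating functions forms all combinations of pieces at once, and inclusion–exclusion corrects for those that interfere.

**Notations.** Two distinct houses are *adjacent* if they lie on a common list $L_i$. This defines a graph on $H$ of maximum degree at most $d^2$. A nonempty set of houses is *connected* if it induces a connected subgraph.

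A *labeling* $\lambda$ marks each house either as *vacant* or with an agent who ranks it. Allocations correspond to the labelings in which every agent occurs exactly once. Let $\hat\lambda$ be the labeling of $\hat A$, and let $\operatorname{ch}(\lambda)$ be the set of houses on which $\lambda$ and $\hat\lambda$ differ.

If agent $i$ does not occur exactly once in $\lambda$, her *weight* $w_i(\lambda)$ is $0$. Otherwise, let $\varepsilon_i(\lambda)\in\{0,1\}$ indicate whether she strictly prefers some nonvacant house to her own, and let $\mu_i(\lambda)\in\{0,1\}$ indicate whether her house differs from $\hat A(i)$. With formal variables $y$ and $z$, put

$$
w_i(\lambda)=y^{\,\varepsilon_i(\hat\lambda)-\varepsilon_i(\lambda)}\,z^{\,\mu_i(\lambda)} .
$$

The lemmas below use only the following property of the weights:

$$
w_i(\lambda)\text{ depends only on the labels of the houses in }L_i,\quad\text{and}\quad w_i(\hat\lambda)=1. \tag{2}
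$$

Take a variable $x_h$ for each house. For $S\subseteq H$, define

$$
Z_S=\sum_{\lambda:\ \operatorname{ch}(\lambda)\subseteq S}\ \ \prod_{h\in\operatorname{ch}(\lambda)}x_h\ \prod_{i\in N}w_i(\lambda).
$$

We regard $Z_S$ as a formal power series in the $x_h$ with coefficients in $\mathbb Z[y,y^{-1},z]$. Its constant term is $1$, so it is invertible.

When every $x_h$ is set to $x$, the coefficient of $x^cy^gz^s$ in $Z_H$ counts the allocations that change the labels of $c$ houses, reduce $\mathsf{Envy}$ by $g$, and move $s$ agents.

**Example 3.2.** Agent 1 is indifferent between $a$ and $a'$, agent 2 is indifferent between $b$ and $b'$, and agent 3 ranks $a\succ b\succ h$. Initially they hold $a$, $b$ and $h$. Setting all house variables to $x$,

$$
Z_{\{a,a'\}}=Z_{\{b,b'\}}=1+x^2z,\qquad Z_{\{a,a',b,b'\}}=1+2x^2z+x^4yz^2 .
$$

The two moves reduce envy only together, and they interact through an agent who stays put. This is why adjacency uses the lists of all agents. (No edge of $G$ joins the two alternating paths here, so the connectivity claim in [9, Lemma 3.7] must be amended to account for such agents. We do not use that lemma.)

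**Overview of Algorithm 1.** All computations take place modulo $x^{2q+1}$, with every $x_h$ set to $x$.

> **Algorithm 1**
>
> 1. List the connected sets $C\subseteq H$ with $|C|\le2q$.
> 2. For each listed $C$ and each $S\subseteq C$, compute $Z_S$ from its definition.
> 3. Multiply the series $Z_S^{(-1)^{|C\setminus S|}}$ over all these pairs $(C,S)$.
> 4. Accept if and only if the product contains a monomial $x^cy^gz^s$ with $g\ge k$ and $s\le q$.

The first two lemmas show that this product is $Z_H$ modulo $x^{2q+1}$.

**Lemma 3.3.** *If $S,T\subseteq H$ are disjoint and no house of $S$ is adjacent to a house of $T$, then $Z_{S\cup T}=Z_SZ_T$.*

*Proof.* A labeling $\lambda$ with $\operatorname{ch}(\lambda)\subseteq S\cup T$ corresponds bijectively to a pair $(\lambda_S,\lambda_T)$, where $\lambda_S$ makes only its changes in $S$ and $\lambda_T$ only those in $T$. Each list $L_i$ misses $S$ or misses $T$. If it misses $T$, say, then (2) gives $w_i(\lambda_S)=w_i(\lambda)$ and $w_i(\lambda_T)=1$. Hence $w_i(\lambda)=w_i(\lambda_S)\,w_i(\lambda_T)$ for every $i$, and the term of $\lambda$ is the product of the terms of $\lambda_S$ and $\lambda_T$. ∎

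**Lemma 3.4.** *For $C\subseteq H$, let $W_C=\prod_{S\subseteq C}Z_S^{(-1)^{|C\setminus S|}}$. After every $x_h$ is set to $x$,*

$$
Z_H\equiv\prod_{\substack{C\text{ connected}\\ |C|\le 2q}}W_C\pmod{x^{2q+1}}. \tag{3}
$$

*Proof.* We use the fact that a nonempty set has as many even subsets as odd ones. The exponent of $Z_S$ in $\prod_{C\subseteq H}W_C$ is $\sum_{C\supseteq S}(-1)^{|C\setminus S|}$, which vanishes unless $S=H$. So this product equals $Z_H$. Since $W_\emptyset=1$, it remains to discard the disconnected sets and the large sets.

*Disconnected sets.* Let $C$ split into nonempty parts $C_1,C_2$ with no adjacency between them. By Lemma 3.3, we may replace each $Z_S$ in $W_C$ by $Z_{S\cap C_1}Z_{S\cap C_2}$. With $S\cap C_1$ fixed and $S\cap C_2$ varying, the exponents of the first factor sum to zero. The same holds for the second factor with the roles exchanged. Thus $W_C=1$.

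*Large sets.* Let $h\in C$. For each $S\subseteq C\setminus\{h\}$, setting $x_h=0$ turns $Z_{S\cup\{h\}}$ into $Z_S$, so the factors of $W_C$ cancel in pairs. Hence every monomial of $W_C-1$ contains $x_h$. This holds for all $h\in C$, so after the substitution $W_C\equiv1\pmod{x^{|C|}}$. ∎

**Lemma 3.5.** *In a graph of maximum degree at most $D\ge1$, the connected sets of size $t$ can be listed in time $O^*\big(\binom{tD}{t-1}\big)$. Moreover, $\binom{tD}{t-1}\le(eD)^t$.*

*Proof.* Order the neighbors of every vertex. Run breadth-first search inside a connected set of size $t$, and record the $t-1$ pairs $(j,\ell)\in\{1,\dots,t\}\times\{1,\dots,D\}$ for which the $j$th visited vertex discovers its $\ell$th neighbor. The root and this record determine the set. So it suffices to try all roots and records, discard the invalid ones, and remove duplicates by sorting. Finally, $\binom{tD}{t-1}\le D^{t-1}t^{t-1}/(t-1)!\le(eD)^t$. ∎

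*Proof of Theorem 3.1.* We may assume $q\le n$. An allocation that moves at most $q$ agents changes at most $2q$ labels, so it is counted in $Z_H$ modulo $x^{2q+1}$. By (3), Algorithm 1 is correct.

Each house has at most $d+1$ labels. For a set $C$ of size $t$, Step 2 therefore inspects at most $\sum_{S\subseteq C}(d+1)^{|S|}=(d+2)^t$ labelings. By Lemma 3.5 with $D=d^2$, the time for Steps 1 and 2 and the number of factors in Step 3 are

$$
O^*\big((e\,d^2(d+2))^{2q}\big)\le O^*\big((9d^3)^{2q}\big).
$$

Each multiplication or inversion takes polynomial time. To see this, write $Z_S=1+F_S$ and $Z_S^{-1}=\sum_{j\ge0}(-F_S)^j$. Here $F_S$ is a sum of at most $(d+1)^m$ monomials, each divisible by $x$ and with $y$- and $z$-exponents in $[-n,n]$. There are at most $3^m$ pairs $(C,S)$. Modulo $x^{2q+1}$, every partial product is thus a signed sum of at most $(3^m+1)^{2q}$ products of at most $2q$ polynomials $F_S$. So its exponents and the bit lengths of its coefficients are polynomially bounded.

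It remains to compare with (1). Since $d^3\le3^d$, we have $(9d^3)^2\le81\cdot9^d\le3^{3(d+1)}$, which gives the first bound. For $q\ge2$, the second bound is at least $12^{3qd}\ge3^{3q(d+1)}$, so it follows from the first. For $q=1$, our running time is polynomial. ∎

**Remark 3.6.** To find a solution, go through the edges $(i,h)$ of $G$ outside $\hat A$, and forbid the label $i$ at $h$ whenever the answer remains yes. Forbidding these labels does not affect the lemmas. At the end, every remaining solution uses all the edges that were kept, so these edges are exactly its moves.

One may also wish to let agents hold houses they do not rank. This requires only a change of labels and weights.

**Theorem 3.7.** *Suppose that every injective map $N\to H$ is an allocation, and that each agent ties her unranked houses below all her ranked ones. Then the question in Theorem 3.1 can be decided deterministically in time $O^*((d+1)^{O(q)})$, again within both bounds in (1).*

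*Proof.* Add $\hat A(i)$ to $L_i$, without changing any preferences. A house $h$ may now be labeled *vacant*, *reserved*, or with an agent $i$ such that $h\in L_i$. An agent who occurs at least once is weighted as before. An absent agent is weighted as if she had moved to an unranked house: $\mu_i=1$, and $\varepsilon_i=1$ exactly when some house she ranks is nonvacant. Property (2) still holds.

Multiply the term of $\lambda$ by $u^{\nu-n}$, where $u$ is a new variable and $\nu$ is the number of nonvacant houses. The exponent $\nu-n$ is a sum of contributions from the changed houses, so Lemmas 3.3 and 3.4 hold with the same proofs. Run Algorithm 1, considering in Step 4 only the monomials with $u$-exponent $0$.

A solution $A$ gives an accepted monomial: label $A(i)$ with $i$ if $A(i)\in L_i$ and as reserved otherwise, and leave the other houses vacant. Conversely, a labeling with an accepted monomial has as many reserved houses as absent agents. Match them arbitrarily. Each absent agent gets a house at least as good as an unranked one, so neither the envy nor the number of moves exceeds the recorded value.

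There are now at most $d+3$ labels per house, and adjacency has degree at most $D=d(d+1)$. The time is therefore $O^*(c_d^{2q})$, where $c_d=e\,d(d+1)(d+4)$ for $d\ge2$, and $c_1=20$ because $\binom{2t}{t-1}\le4^t$. The inequality $c_d^2\le27^{d+1}$ holds for $d=1,2$, and then for all $d$, since $c_{d+1}\le3c_d$ for $d\ge2$. The comparison with (1) follows as before. ∎

## 4 Restricted Domain: Single-Peaked Preferences

In this section, rankings are complete and strict, and the houses are numbered $1,\dots,m$ along a given axis. An agent's *peak* is her first choice. Her ranking is *single-peaked* if it decreases along the axis on each side of her peak.

**Theorem 4.1.** *For complete, strict rankings that are single-peaked on a given axis, an allocation minimizing $\mathsf{Envy}$ can be found in time $O(nm)$, and hence in time $O(m^2)$.*

**Notations.** Let $P$ be the number of distinct peaks. An interval $[a,b]$ is *useful* if it contains exactly one peak $p$, this peak satisfies $a<p<b$, and two agents with peak $p$ order $a$ and $b$ differently. Its *cost* is $b-a-1$.

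**Lemma 4.2.** *The maximum number of envy-free agents is $P+j$, where $j$ is the largest number of pairwise disjoint useful intervals with total cost at most $m-n$.*

*Proof.* For $U\subseteq H$ with $|U|\ge n$, let $\operatorname{top}(U)$ be the set of houses that are some agent's favorite in $U$. The envy-free agents of an allocation $A$ hold distinct houses of $\operatorname{top}(A(N))$. Conversely, we can give each house of $\operatorname{top}(U)$ to an agent whose favorite it is, and complete the allocation within $U$. So the optimum is $\max_U|\operatorname{top}(U)|$.

Call a maximal interval of $H\setminus U$ a *gap*. An agent's favorite in $U$ is either her peak or a house bordering the gap that contains her peak. Deleting from $H$ the interiors of $j$ disjoint useful intervals thus replaces $j$ peaks by $2j$ endpoints, and gives $|\operatorname{top}(U)|=P+j$.

Now take a largest optimal $U$. Adding a gap to $U$ must decrease $|\operatorname{top}(U)|$. This operation affects only the agents whose peaks lie in the gap. It adds those peaks to $\operatorname{top}(U)$ and removes at most the two bordering houses. Hence the gap contains exactly one peak $p$, and two bordering houses are removed. Each of them is therefore the favorite of an agent with peak $p$, and of no agent with another peak. So the gaps, together with their borders, are disjoint useful intervals. Their total cost is $m-|U|\le m-n$, and $U$ has the form described above. ∎

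*Proof of Theorem 4.1.* Consider a peak $p$ whose agents do not all have the same ranking. Let $I_p$ be the set of houses in the longest common prefix of their rankings, called the *span* in [9]. Every prefix of a single-peaked ranking is an interval. So $I_p$ is an interval with two bordering houses $a_p<b_p$, each ranked next by one of these agents.

These agents agree on every comparison involving a house of $I_p$. Thus any useful interval around $p$ contains $[a_p,b_p]$, which is then useful itself. We may therefore restrict attention to the useful intervals of the form $[a_p,b_p]$. There are at most $n$ such *candidates*, and they can be found in time $O(nm)$.

Let $f(b,j)$ be the least cost of $j$ disjoint candidates within $[1,b]$. Then $f(b,0)=0$ and $f(0,j)=\infty$ for $j>0$. For $b,j>0$,

$$
f(b,j)=\min\Big\{f(b-1,j),\ \min_{\text{candidates }[a,b]}\big(f(a-1,j-1)+b-a-1\big)\Big\}.
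$$

Compute this table for $j\le n$ and take the largest $j$ with $f(m,j)\le m-n$. The proof of Lemma 4.2 turns the corresponding intervals into an optimal allocation. Each step takes time $O(nm)$. ∎

## 5 Conclusion

The tractability of bounded reallocation follows from one property: an agent's envy is determined by the houses on her own list. This makes the generating function multiplicative, and identity (3) reduces the problem to exhaustive search on small connected sets. We have not optimized the base $81d^6$ in Theorem 3.1, and it would be interesting to know how far the power of $d$ can be lowered.
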